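# Exact Stability Region for Scheduling Multiple Sensors over Lossy Channels with Lossy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask when $n$ linear processes can be estimated with bounded mean squared error over $m$ shared lossy channels if the messages that coordinate the sensors are lossy too. Orders, acknowledgments and messages between sensors travel over an arbitrary network of erasure links. Packets sent on the same channel collide, and a collision looks like a loss. We assume independent memoryless losses with known rates, a common slot clock, and that each process is estimated from the packets of its own sensor. We prove that stable estimation is possible if and only if an explicit finite, though very large, system of linear inequalities has a solution. Necessity covers randomized, history-dependent and event-triggered protocols. A deterministic finite-memory protocol attains the whole region. We then evaluate the condition for large networks of identical, weakly unstable processes whose sensors listen only to the estimator. Obeying orders and otherwise keeping silent requires a feedback reliability linear in the growth rate of the process. Without acknowledgments, the optimal requirement is quadratic, and we find its constant. With reliable acknowledgments on one channel, it is exponentially small.

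**Index Terms**—Kalman filtering; sensor scheduling; lossy feedback; mean square stability; decentralized control; collision channel

## I. INTRODUCTION

Wireless sensors allow many processes to be monitored over a few shared channels. When the processes are unstable, the first design question is whether their estimation errors can be kept bounded. For one sensor, the answer is a critical packet loss rate [1]. If the sensor sends its local estimate, the condition is $\rho^2(A)(1-\lambda)<1$, where $A$ is the system matrix and $\lambda$ is the arrival rate [2].

For several sensors, the answer depends on how they are coordinated. One line of work assumes a central scheduler whose decisions are always carried out. Building on Mesquita et al. [3], Wu et al. [4] gave a necessary condition and an algorithmic sufficient condition for sensor-dependent loss rates. Liu et al. [5], [6] found exact conditions for Markov and semi-Markov fading when all packets leave from one gateway. Pang et al. [7] gave a sufficient condition for distributed control loops, which is also necessary in a special case.

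A second line of work has no scheduler and fixes a class of protocols. Examples are periodic schedules [8], channel-aware random access [9], and event triggering with contention [10], [11]. These results do not limit what protocols outside the class can achieve. Lossy acknowledgments have been studied for a single sensor [12], where no coordination is needed.

Practical networks lie between these two cases, because orders are also sent by radio. Wu et al. [4] assume that the feedback channel is reliable, and they leave open the distributed design in which sensors exchange information. The two issues have the same difficulty. A sensor that hears nothing must sometimes transmit on its own, and it may then collide with a sensor that is following an order. The estimator does not know who has heard it. Further messages cannot remove the doubt, since lossy links never create common knowledge [13].

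In this work, we determine the stability region for every network of independent lossy coordination links, in the collision model of Section II. To our knowledge, no exact condition was available for this problem. There are three contributions.

(1) We reduce the infinite-horizon decentralized problem to a finite one-shot game (**Theorem 1**). The condition is necessary and sufficient, including on the boundary, for any number of channels and for heterogeneous processes and links. It shows that event triggering, randomization and unbounded memory do not enlarge the region.

(2) We construct a protocol that attains the region (**Algorithm 1**). It runs on many time scales at once. Under every loss pattern, the network looks static on almost all of these scales, so the nodes can act consistently without common knowledge.

(3) We derive explicit conditions (**Theorems 2–4**). Suppose that identical sensors listen only to the estimator, get no separate acknowledgments, and lose each order with probability $\epsilon$. For weakly unstable processes, the condition for supporting arbitrarily many sensors is, to first order,
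$$m\,\ln\frac1{1-\lambda}\,\ln\frac1\epsilon>e\,(\ln\rho(A))^2 .$$

Several proof ideas have earlier sources. The converse combines a change of measure, as in sphere-packing bounds, with an indistinguishability argument of the kind used in distributed computing [13]. Averaging over time scales is related to the random threshold in the coordinated attack protocol of Varghese and Lynch [14]. The harmonic weights in Theorem 4 follow techniques from radio networks [15], [16].

Section II states the problem. Section III presents the exact condition and the protocol. Section IV evaluates the condition in special cases, Section V gives a numerical example, and Section VI concludes. The proofs are collected in the Appendix.

*Notation*: We write $\mathcal N=\{1,\dots,n\}$ and $H_s=1+\frac12+\dots+\frac1s$. The spectral radius and the trace of $X$ are $\rho(X)$ and $\operatorname{Tr}(X)$. Probability, expectation and the indicator function are $\Pr$, $\mathbb E$ and $\mathbf 1$.

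## II. SYSTEM SETUP AND PROBLEM FORMULATION

### A. System Setup

*Processes.* As in [4], there are $n$ independent processes
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+w^{(i)}_k,\qquad y^{(i)}_k=C_ix^{(i)}_k+v^{(i)}_k .$$
The initial states and the noises are independent zero-mean Gaussian variables. The noise covariances are $Q_i\ge0$ and $R_i>0$. Each pair $(A_i,C_i)$ is detectable, and each pair $(A_i,\sqrt{Q_i})$ is stabilizable.

*Sensors.* Sensor $i$ runs a steady-state Kalman filter with estimate $\hat x^{(i)}_{local,k}$ and error covariance $\overline P^{(i)}$. The remote estimator is node $0$. All nodes know the parameters and the slot number.

*Communication channels.* In slot $k\ge1$, each sensor chooses an action in $\{0,1,\dots,m\}$. Action $0$ is silence, and action $a\geq1$ is a transmission on channel $a$. A sensor is *alone* if it transmits and no other sensor uses its channel. The packet of sensor $i$ is delivered if and only if the sensor is alone and $\eta^{(i)}_k=1$, where $\eta_k^{(i)}$ is Bernoulli with mean $\lambda_i\in(0,1)$. The estimator sees only the delivered packets. The sensors cannot listen to these channels.

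*Coordination links.* Let $E$ be a set of directed links $(u,j)$ with $u\in\{0\}\cup\mathcal N$ and $j\in\mathcal N\setminus\{u\}$. After the deliveries of a slot, all links simultaneously carry one message each, of any size. Link $l$ loses its message with probability $e^{-\phi_l}$, where $\phi_l\in[0,\infty]$. A link with $\phi_l=0$ always fails, so we may assume that $E$ contains every $(0,j)$.

*Acknowledgments.* If the packet of sensor $j$ is delivered, the estimator's message to $j$ gets a second chance. It arrives as an acknowledgment if $\chi^{(j)}_k=1$, where $\chi_k^{(j)}$ is Bernoulli with mean $\gamma_j\in[0,1]$.

We call the link losses and the variables $\eta$ and $\chi$ the *coins*. All coins are independent of each other, over time, and of the processes.

*Remote estimator.* The local estimates at time $0$ are known to the estimator. Let $\tau_k^{(i)}$ be the time since the last delivery from sensor $i$, with $\tau_0^{(i)}=0$. The standard estimate is
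$$\hat x_k^{(i)}=A_i^{\tau}\,\hat x^{(i)}_{local,k-\tau},\qquad \tau=\tau_k^{(i)}.\tag{1}$$
If the schedule ignores the measurements, its error covariance given $\tau$ is $h_i^{\tau}(\overline P^{(i)})$, where $h_i(X)=A_iXA_i^\top+Q_i$.

More generally, we allow $\hat x_k^{(i)}$ to be any function of $k$ and of the contents and arrival times of the packets from sensor $i$. Packets from other sensors may guide the schedule, but they do not enter this estimate. Thus measurement data are neither relayed nor encoded into collisions.

### B. Problem Formulation

A *protocol* specifies the actions, packet contents, messages and estimates. What a node sends may depend on the time, on everything it has received, and on private or shared random seeds. A sensor may also use its past and present measurements.

**Problem 1.** Find a protocol for which
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\sum_{i=1}^n\mathbb E\|x_k^{(i)}-\hat x_k^{(i)}\|^2<\infty .$$

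We call the problem *feasible* if such a protocol exists. Bounded transmission costs, as in [4], do not affect feasibility. The model of [4] has $\phi_{(0,j)}=\infty$ for every $j$.

Define the exponents
$$\alpha_i=2\ln\max\{1,\rho(A_i)\},\qquad\theta_i=-\ln(1-\lambda_i),\qquad\theta_i'=-\ln(1-\lambda_i\gamma_i).$$
We number the sensors so that $\alpha_1\ge\dots\ge\alpha_n$.

## III. AN EXACT FEASIBILITY CONDITION

We first describe long outages by a finite set of scenarios. We then state the condition and give the protocol.

### A. Outage Scenarios

Let $\mathbb G$ be the family of all sets $G\subseteq E$ that contain every link with $\phi_l=\infty$. We think of $G$ as the links that remain in service during an outage. Let $G^j$ consist of the links of $G$ that lie on a directed walk in $G$ ending at $j$. This is the part of the network that sensor $j$ can discover. Sensor $j$ is *connected* if $G^j$ contains a link leaving node $0$, and it is *deaf* otherwise.

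**Definition 1.** A *scenario* is a triple $z=(G,K,U)$ with $G\in K\subseteq\mathbb G$ and $\emptyset\ne U\subseteq\mathcal N$, such that $G'^j=G^j$ for all $G'\in K$ and all $j\notin U$. The *leader* of $z$ is $i(z)=\min U$. The set of scenarios is $\mathcal Z$.

Here $U$ contains the sensors from which nothing has been delivered, and $K$ contains the networks that the estimator considers possible. A sensor outside $U$ has already reported its part of the network. The *view* of sensor $j$ is
$$\mathcal V_j(z)=\begin{cases}(G^j,K,U),&\text{if } j\text{ is connected},\\ G^j,&\text{if } j\text{ is deaf}.\end{cases}\tag{2}$$

A *table* $\pi$ assigns an action to each view of each sensor. Let $S(\pi,z)$ be the set of sensors that are alone when all sensors follow $\pi$ in scenario $z$. Let
$$F(\pi,K,U)=(\mathcal N\setminus U)\cap\bigcap_{G'\in K}S\big(\pi,(G',K,U)\big).$$
A delivery from a sensor in $F$ is possible under every network in $K$, so it tells the estimator nothing new. Any other delivery shrinks $K$ or $U$.

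With $S=S(\pi,z)$ and $F=F(\pi,K,U)$, define the *quiet event* $\mathcal Q(\pi,z)$ on the coins of one slot by three requirements:

- every link outside $G$ loses its message;
- $\eta^{(j)}=0$ for every $j\in S\setminus F$;
- $\eta^{(j)}\chi^{(j)}=0$ for every $j\in F$ with $(0,j)\notin G$.

Its probability is $e^{-g(\pi,z)}$, where
$$g(\pi,z)=\sum_{l\in E\setminus G}\phi_l+\sum_{j\in S\setminus F}\theta_j+\sum_{j\in F:\,(0,j)\notin G}\theta'_j.\tag{3}$$
This number is finite. For a probability distribution $\mu$ on tables, write $g(\mu,z)=\sum_\pi\mu(\pi)g(\pi,z)$.

### B. Necessary and Sufficient Condition

**Theorem 1.** Problem 1 is feasible if and only if there is a distribution $\mu$ on tables such that
$$g(\mu,z)>\alpha_{i(z)}\qquad\text{for all }z\in\mathcal Z.\tag{4}$$
If (4) has a solution, the mean squared errors are kept uniformly bounded by the estimator (1) and a deterministic finite-memory schedule that ignores the measurements. If (4) has no solution, there is a constant $c>0$ such that every protocol satisfies
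$$\sum_{i=1}^n\mathbb E\|x_k^{(i)}-\hat x_k^{(i)}\|^2\ge ck\qquad\text{for all }k\ge1 .$$

Condition (4) says that the probability of staying in any scenario must decay faster than the error of its leader grows. It can be checked by a finite linear program, although the program is very large. Section IV gives smaller conditions for the main special cases.

### C. A Stabilizing Protocol

A link *works* in a slot if its message arrives, either directly or as an acknowledgment. A *session* is a time interval divided into $M$ equal *rounds*. The session *owns* some of its slots, and each owned slot has a table. It controls the data channels only in its owned slots, but it exchanges messages in all of its slots.

---

**Algorithm 1** One session

1. Each sensor $j$ sets $\hat G_j=\emptyset$. Each node sets its copy of the pair $(K,U)$ to $(\mathbb G,\mathcal N)$, with stamp $0$. These variables form the node's *record*. Records change only at the ends of rounds.
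2. In every slot, each node sends its record on all outgoing links.
3. After each of the first $n$ rounds, sensor $j$ adds to $\hat G_j$ every link $(u,j)$ that worked in that round, together with the received $\hat G_u$ if $u\ne0$. After every round, it adopts the pair with the latest stamp that it has seen.
4. In an owned slot with table $\pi$, sensor $j$ forms a view from $\hat G_j$ and its pair as in (2), and follows $\pi$. Its packet contains $\hat G_j$ and its local estimate. It stays silent in the first $n$ rounds, and whenever its view belongs to no scenario.
5. A round is *checked* if it comes after round $n$ and the estimator's pair did not change at the end of any of the preceding $n$ rounds. Suppose that, in a checked round, an owned slot with table $\pi$ delivers a packet from some $j\notin F(\pi,K,U)$. Using the first such packet, the estimator computes
$$K'=\{G'\in K:\ G'^j=\hat G_j,\ j\in S(\pi,(G',K,U))\},\qquad U'=U\setminus\{j\}.$$
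If both sets are nonempty, it adopts $(K',U')$ at the end of the round, stamped with the round number. Otherwise it makes no further changes in this session.

---

A session is *clean* if each link either never works during the session or works at least once in every round. Put $M_0=(n+1)(n+|\mathbb G|+1)$.

**Lemma 1.** Suppose that a session is clean and that no packet of sensor $i$ is delivered during it. Then all but at most $M_0$ of its rounds are *settled*. This means that there is a scenario $z=(G,K,U)$ with $i\in U$ such that $\mathcal Q(\pi,z)$ occurs in every owned slot of the round, where $\pi$ is the table of that slot.

One session length is not enough, because outages of comparable length could spoil every session. We therefore run $\nu$ levels in parallel.

Let $\pi_1,\dots,\pi_q$ be a list of tables, and let $L$ be a multiple of $\nu q$. Divide time into *epochs* of $N=LM^\nu$ slots. Level $\ell\in\{1,\dots,\nu\}$ divides each epoch into sessions of length $LM^\ell$. The slots cycle through the $\nu q$ combinations of a level and an entry of the list. Each slot is owned by the current session of its level. Every message carries the sender's records for all $\nu$ levels.

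**Lemma 2.** For every pattern of losses, sessions that are not clean own at most a fraction $|E|M/\nu$ of the slots of an epoch.

If $M$ is large and $\nu$ is much larger, an epoch with no delivery from sensor $i$ must therefore consist almost entirely of quiet slots. Condition (4) makes this sufficiently unlikely.

## IV. EXPLICIT CONDITIONS

We call the network a *star* if $E=\{(0,j):j\in\mathcal N\}$. In a star, $G$ is determined by the set $D$ of deaf sensors, and a deaf sensor has only one view.

### A. Heterogeneous Processes

Define the minimum cut from the estimator to sensor $i$ by
$$\kappa_i=\min_{D\subseteq\mathcal N:\ i\in D}\ \sum_{(u,j)\in E:\ u\notin D,\ j\in D}\phi_{(u,j)} .$$

**Theorem 2.** Feasibility requires $\alpha_i<\theta_i$ for all $i$. Suppose that this holds.

1. If $\alpha_i<\kappa_i$ for all $i$, then Problem 1 is feasible for every $m\ge1$.
2. If $\phi_{(0,j)}=\gamma_j=0$ for all $j$, then it is feasible if and only if $\sum_i\alpha_i/\theta_i<m$.
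3. In a star with $m=1$ and all $\gamma_j=0$, it is feasible if and only if some random set $B\subseteq\mathcal N$ satisfies
$$\sum_{j\in D}\phi_{(0,j)}+\theta_i\Pr\big(B\cap D=\{i\}\cap D\big)>\alpha_i\qquad\text{for all }i\in\mathcal N,\ D\subseteq\mathcal N.\tag{5}$$

With reliable feedback, $\kappa_i=\infty$. The necessary condition $\max_i\rho^2(A_i)(1-\lambda_i)<1$ of [4] is then also sufficient, even with one channel.

Messages between sensors can replace reliable feedback. If all possible links are present with exponent $\phi$, then $\kappa_i=n\phi$, so the same conclusion holds once $n\phi>\alpha_1$. By part 2, however, these messages do not help if nothing comes back from the estimator.

### B. Lossy Orders

For the rest of this section, consider a star with $\alpha_i=\alpha>0$, $\theta_i=\theta$ and $\phi_{(0,i)}=\phi<\infty$. Put
$$r=\alpha/\theta,\qquad f=\phi/\theta .$$
By Theorem 1, the problem is feasible exactly when $r<r^\star:=\max_\mu\min_zg(\mu,z)/\theta$. Define
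$$\Psi(c)=\begin{cases}2\sqrt{c/e},&0\le c\le1/e,\\ c\,(1-\ln c),&1/e\le c\le1,\\ 1,&c\ge1.\end{cases}$$

**Theorem 3.** Suppose that all $\gamma_j=0$ and that $f>0$.

1. For all $n$ and $m$, we have $r^\star\ge\Psi(mf)$.
2. If $\sigma:=\frac mn\max\{1,(emf)^{-1/2}\}<1$, then $r^\star\le f+\Psi(mf)/(1-\sigma)$.
3. If $m=1$ and $n\ge2$, then $r^\star\le\min\{1,\frac12+f\}$, with equality when $f\ge\frac14$.

For $f\le1/e$ and $n\to\infty$, the first two bounds agree within a factor $1+\sqrt{ef}/2$, uniformly in $m$. To this accuracy, bandwidth and feedback reliability matter only through their product.

In particular, let $r\le2/e$. Every network size is feasible if $mf>er^2/4$. All sufficiently large networks are infeasible if $mf<(er^2/4)(1-er/4)^2$. This is the formula in the Introduction. By comparison, a sensor that transmits only within a bounded time after hearing an order needs $f>r$, whatever the value of $m$.

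Part 3 identifies when feedback losses are harmless on one channel. The whole region $r<1$ survives exactly when orders are lost with probability at most $\sqrt{1-\lambda}$.

### C. Lossy Orders with Acknowledgments

**Theorem 4.** Suppose that $m=1$ and that all $\gamma_j=1$.

1. Feasibility requires $rH_s<1+sf$ for every $s\le n$.
2. The problem is feasible if $rH_n<1$. It is also feasible if $0<f<r$ and $f+r\ln(r/f)<1$.
3. Let $r<1$. Every $n$ is feasible if $f\ge re^{1-1/r}$. Every $n\ge e^{1+1/r}$ is infeasible if $f\le re^{-1-1/r}$.

Acknowledgments thus lower the critical value of $f$ in large networks from order $r^2$ to order $re^{-1/r}$. They let a deaf sensor reconnect through its own successful transmission.

One might hope to keep only the scenarios with $K=\{G\}$ in Theorem 1. This would give a cut-set condition in which the estimator knows which links are down. That condition is not sufficient.

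**Proposition 1.** In the setting of Theorem 4, let $n=3$ and $f=5/18$. The inequalities (4) with $K=\{G\}$ have a solution for every $r<1$, but $r^\star<1$.

## V. NUMERICAL EXAMPLE

We take copies of the second process in the two-sensor example of [4], which has $\rho(A)=1.2$ and $\lambda=0.9$. Then $\alpha\approx0.3646$, $\theta\approx2.3026$ and $r\approx0.1584$. Without feedback, Theorem 2 allows at most six copies on one channel.

The table concerns the probability $1-e^{-\phi}$ that a sensor receives an order in a star. The first row comes from the requirement $f>r$. The other rows come from Theorems 3 and 4.

| Protocols allowed | Sufficient for every $n$ | Insufficient for large $n$ |
|---|---|---|
| Silent unless recently ordered, any $m$ | 30.6% | 30.5% |
| All protocols, $m=1$, no acknowledgments | 3.85% | 3.20% |
| All protocols, $m=4$, no acknowledgments | 0.98% | 0.92% |
| All protocols, $m=1$, reliable acknowledgments | 0.07% | 0.04% |

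Letting deaf sensors transmit reduces the requirement about eightfold on one channel, despite the collisions it causes. These figures concern boundedness only. The size of the error still grows at least exponentially in $n/m$, as it does with a perfect scheduler.

## VI. CONCLUSION

We found the exact condition for stable estimation of multiple processes over collision channels when coordination uses independent erasure links. The condition is a finite game between action tables and outage scenarios. A protocol running on many time scales attains it. In large star networks of identical, weakly unstable processes, the required feedback reliability is quadratic in the growth rate without acknowledgments, and exponentially small with reliable ones.

The general protocol has very long epochs, and we have not tried to minimize its cost. Correlated losses, collision detection and the relaying of measurement data are outside our model and remain open.

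## APPENDIX

### A. Proof of Lemma 1

Let $G\in\mathbb G$ be the set of links that work during the session. Records cross every link of $G$ in every round, and they cross no other link. A link whose head is at distance $d\le n-1$ from $j$ in $G$ enters $\hat G_j$ by the end of round $d+1$. Only links of $G^j$ ever enter. Hence $\hat G_j=G^j$ after round $n$. Likewise, a new pair reaches every connected sensor within $n$ rounds.

We show by induction that the estimator's pair always forms a scenario $z=(G,K,U)$ with $i\in U$. This holds initially. In a checked round, each sensor has the view $\mathcal V_j(z)$, so the sensors that are alone in an owned slot are exactly those in $S(\pi,z)$.

Suppose that a packet from $j$ triggers Step 5. Then $j\in S(\pi,z)$ and $\hat G_j=G^j$, so $G\in K'$. Also $j\ne i$, so $i\in U'$. Since $K'\subseteq K$ and all members of $K'$ have the same $G'^j$, the triple $(G,K',U')$ is a scenario.

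Each such update strictly shrinks the pair. If $j\in U$, then $U$ shrinks. If $j\notin U$, then $j\notin F$ means that $j$ is not alone under some $G'\in K$, so $K$ shrinks. There are therefore at most $n+|\mathbb G|$ updates, and at most $M_0$ rounds are unchecked or end with an update.

In each remaining round, no owned slot delivers a packet from $S\setminus F$. No link outside $G$ works, either directly or by acknowledgment. Hence $\mathcal Q(\pi,z)$ occurs in every owned slot. ∎

### B. Proof of Lemma 2

Fix a link. For $\ell=0,\dots,\nu$, divide the epoch into intervals of length $LM^\ell$. Let $d_\ell$ be the fraction of these intervals that are *dead*, meaning that the link never works in them.

Say that the link *spoils* a session if the session contains a dead round but is not itself dead. Suppose that level $\ell$ has $s$ sessions, of which $s'$ are spoiled. Counting dead rounds gives
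$$d_{\ell-1}Ms\ge d_\ell Ms+s' .$$
Thus $s'/s\le M(d_{\ell-1}-d_\ell)$, and these fractions sum to at most $M$ over the levels.

Each level owns a fraction $1/\nu$ of the slots of each of its sessions. Every session that is not clean is spoiled by some link. Summing over the links proves the lemma. ∎

### C. Proof of Theorem 1

*Part I. Sufficiency.* There are finitely many inequalities in (4), and they are strict. We may therefore take $\mu$ to be uniform on a list $\pi_1,\dots,\pi_q$, with repetitions allowed.

Let $\beta_i$ be the minimum of $g(\mu,z)$ over the scenarios with $i\in U$. In these scenarios $\alpha_{i(z)}\ge\alpha_i$, so $\beta_i>\alpha_i$. Choose $\varepsilon>0$ with $\beta_i':=(1-3\varepsilon)\beta_i>\alpha_i$ for all $i$. Fix integers $M\ge M_0/\varepsilon$ and $\nu\ge|E|M/\varepsilon$, and run the protocol of Section III-C.

Consider an epoch with no delivery from sensor $i$. By Lemmas 1 and 2, at least $(1-2\varepsilon)N$ slots lie in a settled round of the level that owns them. Label each settled round with its scenario, and leave the other rounds blank. There are at most $\nu M^\nu$ rounds over all levels. The number of possible labelings is thus at most
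$$Z=(|\mathcal Z|+1)^{\nu M^\nu},$$
which does not depend on $L$.

A fixed labeling prescribes a fixed quiet event in each owned slot of each labeled round. These events involve different slots, so they are independent. The owned slots of a round use the $q$ entries of the list equally often. The probability that all the prescribed events occur is therefore at most $e^{-(1-2\varepsilon)N\beta_i}$. By the union bound,
$$\Pr(\text{no delivery from } i\text{ in the epoch})\le Ze^{-(1-2\varepsilon)N\beta_i}\le e^{-\beta_i'N}$$
for all $i$, once $L$ is large enough.

Deliveries in different epochs are independent. Any $t$ consecutive slots contain at least $t/N-2$ whole epochs. Hence
$$\Pr(\tau_k^{(i)}\ge t)\le e^{-\beta_i'(t-2N)} .$$
Choose $\alpha'\in(\alpha_i,\beta_i')$. Gelfand's formula gives $\operatorname{Tr}h_i^t(\overline P^{(i)})=O(e^{\alpha't})$. The mean squared error of (1) is therefore bounded uniformly in $k$.

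*Part II. Necessity.* Suppose that (4) has no solution. Let $\mathcal Z_+$ be the set of scenarios with $\alpha_{i(z)}>0$. Then
$$\text{for every }\mu,\text{ some }z\in\mathcal Z_+\text{ has }g(\mu,z)\le\alpha_{i(z)}.\tag{6}$$
Indeed, suppose that some $\mu$ violated (6). Give a small weight to each of the $n$ tables in which one fixed sensor always transmits and the others never do. This makes $g$ positive in every scenario and preserves the strict inequalities on $\mathcal Z_+$, so it solves (4).

Fix a protocol and integers $1\le T\le k$. Put $k_0=k-T$. Let $\mathcal H$ consist of the seeds, all process variables, and the coins up to slot $k_0$. Given $\mathcal H$, the next $T$ slots are a deterministic function of their coins. We index these slots by $t=1,\dots,T$. Let $O_i$ be the event that none of them delivers a packet from sensor $i$.

*Step 1: coupled runs.* Given $\mathcal H$, we construct one auxiliary run of the protocol for each scenario $z=(G,K,U)$. All runs start from the true history at time $k_0$. We maintain two properties:

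- (a) the history of sensor $j$ in run $z$ depends on $z$ only through $\mathcal V_j(z)$;
- (b) the history of the estimator in run $z$ depends on $z$ only through $(K,U)$.

Suppose that they hold before slot $t$. By (a), the actions taken in all the runs define a single table $\pi_t$.

Draw one fresh set of coins, shared by all runs. For each $j$, also draw a shared spare pair $(\eta^{(j)},\chi^{(j)})$, conditioned on its product being zero. Run $z$ modifies the shared coins as follows. It erases the links outside $G$, it sets $\eta^{(j)}=0$ for $j\in S\setminus F$, and it uses the spare pair for each $j\in F$ with $(0,j)\notin G$. Given the past of the construction, the coins of run $z$ then have the true law conditioned on $\mathcal Q(\pi_t,z)$.

To check (b), note that only sensors in $F(\pi_t,K,U)$ can be delivered. Such a sensor $j$ lies outside $U$, so $G^j$ is the same for all $G\in K$. Its view, history, channel and packet are thus determined by $(K,U)$. The same is true of whether it uses the spare pair. Hence (b) is preserved.

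To check (a), note that sensor $j$ receives messages only over links $(u,j)\in G$. Its view determines these links. If $u$ is a sensor, then $G^u$ is determined by $G^j$, and $j$ is connected whenever $u$ is. Thus $\mathcal V_j(z)$ determines $\mathcal V_u(z)$, and hence the message of $u$. If $u=0$, then $\mathcal V_j(z)$ contains $(K,U)$, which determines the estimator's message and whether $j$ is acknowledged. When $(0,j)\notin G$, sensor $j$ receives no acknowledgment. Hence (a) is preserved.

*Step 2: change of measure.* Fix $z$. Let $V_t$ be the true probability of $O_{i(z)}$ given $\mathcal H$ and the coins of the first $t$ slots, evaluated at the coins of run $z$. No sensor in $U$ is delivered in this run, so $V_T=1$.

Write $\tilde{\mathbb E}$ for expectation in the construction. The value $V_{t-1}$ is an average over the coins of slot $t$. Keeping only the terms in $\mathcal Q(\pi_t,z)$ gives
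$$V_{t-1}\ge e^{-g(\pi_t,z)}\,\tilde{\mathbb E}[V_t\mid\text{the construction before slot }t].$$
The table $\pi_t$ is determined before the coins of slot $t$ are drawn. We can therefore iterate this inequality to obtain
$$\Pr(O_{i(z)}\mid\mathcal H)\ge\tilde{\mathbb E}\exp\Big(-\sum_{t=1}^Tg(\pi_t,z)\Big).\tag{7}$$

Apply (6) to the empirical distribution of $\pi_1,\dots,\pi_T$. On every path of the construction,
$$\sum_{z\in\mathcal Z_+}\exp\Big(\alpha_{i(z)}T-\sum_{t=1}^Tg(\pi_t,z)\Big)\ge1 .$$
Taking expectations and using (7) yields
$$\sum_{i:\,\alpha_i>0}e^{\alpha_iT}\Pr(O_i\mid\mathcal H)\ge\frac1{|\mathcal Z|}.\tag{8}$$

*Step 3: from outages to errors.* Let $\alpha_i>0$. On $O_i$, the estimate $\hat x_k^{(i)}$ equals a vector $\bar x_i$ determined by the history up to $k_0$. The difference $x_k^{(i)}-\bar x_i$ is the sum of $A_i^Tx^{(i)}_{k_0}-\bar x_i$ and an independent Gaussian vector with covariance
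$$\sum_{t=0}^{T-1}A_i^tQ_i(A_i^\top)^t .$$

Let $v$ be a unit left eigenvector of $A_i$ for an eigenvalue of modulus $\rho(A_i)$. Stabilizability gives $v^*Q_iv>0$. The covariance above therefore has an eigenvalue of at least $e^{\alpha_i(T-1)}v^*Q_iv$. Project onto the corresponding eigenvector and bound the Gaussian density. This gives a constant $\delta>0$, depending only on the processes, such that
$$\Pr\big(\|x_k^{(i)}-\bar x_i\|^2<\delta e^{\alpha_iT}\big)\le\frac1{2n}.$$

Let $\Gamma$ be the event that $\|x_k^{(i)}-\bar x_i\|^2\ge\delta e^{\alpha_iT}$ for every $i$ with $\alpha_i>0$. It is determined by $\mathcal H$ and has probability at least $1/2$. Put $X_i=\|x_k^{(i)}-\hat x_k^{(i)}\|^2$. Multiplying (8) by $\mathbf 1_\Gamma$ and taking expectations gives
$$\sum_{i:\,\alpha_i>0}e^{\alpha_iT}\Pr(X_i\ge\delta e^{\alpha_iT})\ge\frac1{2|\mathcal Z|}.$$
Finally, sum over $T=1,\dots,k$ and use
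$$\sum_{T\ge1}e^{\alpha_iT}\mathbf 1\{X_i\ge\delta e^{\alpha_iT}\}\le\frac{X_i}{\delta(1-e^{-\alpha_i})}.$$
This gives $\sum_i\mathbb EX_i\ge ck$, with $c>0$ independent of the protocol and of $k$. ∎

### D. Proof of Theorem 2

In the scenario $(E,\{E\},\{i\})$, every table has $g\le\theta_i$. Hence $\alpha_i<\theta_i$ is necessary. Below we use the fact that the leader never belongs to $F$. It therefore contributes $\theta_{i(z)}$ to (3) whenever it is alone.

*Part 1.* Use the table in which a sensor transmits only if it is connected and is the leader. If the leader $i$ is connected, then $g\ge\theta_i$. Otherwise, all links entering the set of deaf sensors lie outside $G$, so $g\ge\kappa_i$. Thus (4) holds.

*Part 2.* Let $G$ consist of all links between sensors. In the scenarios $(G,\{G\},\{i\})$, the views do not depend on $i$, so neither does $S$. Also $g=\theta_i\mathbf 1\{i\in S\}$. Since $|S|\le m$, condition (4) implies $\sum_i\alpha_i/\theta_i<m$.

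Conversely, choose $p_i\in(\alpha_i/\theta_i,1]$ with $\sum_ip_i\le m$. The vector $(p_i)$ is a convex combination of indicator vectors of sets with at most $m$ elements. Let the members of such a set use distinct channels, whatever their views. The resulting mixture of tables satisfies (4).

*Part 3.* Given a table, let $B$ be the set of sensors that transmit when deaf. In the scenario $(G,\{G\},\{i\})$ with deaf set $D$, we have
$$g=\sum_{j\in D}\phi_{(0,j)}+\theta_i\mathbf 1\{i\in S\}.$$
Moreover, $i\in S$ implies $B\cap D=\{i\}\cap D$. Hence (4) implies (5).

Conversely, let deaf sensors transmit when they belong to $B$, and let a connected sensor transmit only when it is the leader. The leader $i$ is then alone exactly when $B\cap D=\{i\}\cap D$. Hence (5) implies (4). ∎

### E. Proof of Theorem 3

Put $c=mf$.

*Part 1.* Let $p=\min\{1,\sqrt{ec}\}$. Draw the deaf actions of the sensors independently. Each channel is chosen with probability $1-e^{-p/m}$, and silence takes the remaining probability. This is possible because $m(1-e^{-p/m})\le p\le1$. A connected sensor uses channel $1$ if it is the leader and is silent otherwise.

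Suppose that $s$ sensors are deaf. A connected leader is alone with probability $e^{-ps/m}\ge pe^{-ps/m}$. A deaf leader is alone with probability
$$m(1-e^{-p/m})e^{-p(s-1)/m}=m(e^{p/m}-1)e^{-ps/m}\ge pe^{-ps/m}.$$
With $y=s/m$, we obtain $g(\mu,z)/\theta\ge cy+pe^{-py}$.

This function is convex on $y\ge0$. Its minimizer is $y_0=(ec)^{-1/2}$ if $c\le1/e$, and $y_0=\max\{0,-\ln c\}$ otherwise. In each case its minimum is $\Psi(c)$.

*Part 2.* Let $\psi(y)=e^{-y}$ for $y\le1$, and $\psi(y)=1/(ey)$ for $y\ge1$. Then $cy_0+\psi(y_0)=\Psi(c)$. Put $\sigma_0=my_0/n$, so that $\sigma_0\le\sigma$.

Choose $i$ uniformly. Let $D$ contain $i$, and let it contain each other sensor independently with probability $\sigma_0$. Consider the scenario $z=(G,\{G\},\{i\})$ with deaf set $D$.

Fix a table. Let $n_a$ be the number of sensors that use channel $a$ when deaf, and put $p_a=mn_a/n$. The average of the $p_a$ is at most $1$. Averaging over $z$ gives
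$$\frac{\mathbb E\,g(\pi,z)}\theta\le f(1+n\sigma_0)+\frac1n\sum_{a=1}^mn_a(1-\sigma_0)^{n_a-1}\le f+cy_0+\frac1{1-\sigma}\cdot\frac1m\sum_{a=1}^mp_ae^{-y_0p_a}.$$

We claim that the last average is at most $\psi(y_0)$. If $y_0\ge1$, every term is at most $1/(ey_0)$. If $y_0\le1$, then for $u\ge-1$,
$$1+u\le(1+y_0u)\big(1+(1-y_0)u\big)\le e^{y_0u}\big(1+(1-y_0)u\big).$$
Taking $u=p_a-1$ gives $p_ae^{-y_0p_a}\le e^{-y_0}\big(1+(1-y_0)(p_a-1)\big)$. Averaging over $a$ proves the claim.

Thus every table satisfies $\mathbb E\,g(\pi,z)/\theta\le f+\Psi(c)/(1-\sigma)$. The same bound follows for $r^\star$.

*Part 3.* Take $D=\{1\}$ and $K=\{G\}$. Let $b$ be the probability under $\mu$ that sensor $1$ transmits when deaf. The choice $U=\{1\}$ gives $g/\theta\le f+b$, and the choice $U=\{2\}$ gives $g/\theta\le f+1-b$. Hence $r^\star\le f+\frac12$. Theorem 2 gives $r^\star\le1$.

For the lower bound, use the tables of Part 1, with each deaf sensor transmitting with probability $\frac12$. With $s$ deaf sensors, $g/\theta\ge sf+2^{-s}$. This equals $1$ at $s=0$. If $f\ge\frac14$, it is nondecreasing for $s\ge1$, and it equals $f+\frac12$ at $s=1$. ∎

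### F. Proof of Theorem 4

Here $\theta'_j=\theta$. A lone transmitter therefore contributes $\theta$ to (3) if it is deaf or is the leader.

We use one identity. Order a set of $s$ sensors uniformly at random, and let $I_t$ consist of the first $t$. Fix a set $X$. Given $|I_t\cap X|=1$, the unique member of $X$ in $I_t$ is in position $t$ with probability $1/t$. Hence
$$\sum_{t=1}^s\frac1t\Pr(|I_t\cap X|=1)=\sum_{t=1}^s\Pr(\text{the first member of }X\text{ is in position }t)=\mathbf 1\{I_s\cap X\ne\emptyset\}.\tag{9}$$

*Part 1.* Let $B$ be the set of sensors that transmit when deaf. For a nonempty deaf set $D$, take $K=\{G\}$ and $U=\{i\}$ with $i\in D$. Then
$$g(\pi,z)/\theta\le f|D|+\mathbf 1\{|B\cap D|=1\}.\tag{10}$$
So (4) implies $r<f|D|+\Pr(|B\cap D|=1)$. Put $D=I_t$, average over the order, divide by $t$, and sum over $t\le s$. By (9), we obtain $rH_s<sf+1$.

*Part 2.* Let $X=D\cup\{i(z)\}$ and $s=|X|$. A set $B$ defines a table in which the deaf sensors and the leader transmit when they belong to $B$, and all other sensors are silent.

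First give $B$ size $t$ with probability $1/(tH_n)$, and choose it uniformly given its size. By (9), $\Pr(|B\cap X|=1)=1/H_n$. Hence $rH_n<1$ suffices.

Next suppose that $0<f<r$ and $\zeta:=f+r\ln(r/f)<1$. With probability $f/\zeta$, use the table in which only a connected leader transmits. Spread the remaining probability over $p\in[f/r,1]$ with density $r/(\zeta p)$. Given $p$, include each sensor in $B$ independently with probability $p$. We have
$$\int_{f/r}^1sp(1-p)^{s-1}\,\frac{r\,dp}p=r(1-f/r)^s>0 .$$
It follows that
$$\frac{g(\mu,z)}\theta\ge f|D|+\frac{f\,\mathbf 1\{i(z)\notin D\}+r(1-f/r)^s}\zeta>fs+r(1-f/r)^s\ge r .$$

*Part 3.* At $f=re^{1-1/r}<r$, we have $f+r\ln(r/f)=f+1-r<1$, so Part 2 applies. Larger values of $f$ only increase $g$.

For the converse, let $s=\lfloor e^{1+1/r}\rfloor$. Then $rH_s>r\ln(s+1)>1+r$. If $f\le re^{-1-1/r}$, then $sf\le r$, which contradicts the condition in Part 1. ∎

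### G. Proof of Proposition 1

Let $B$ equal each singleton with probability $1/18$, each pair with probability $1/6$, and $\mathcal N$ with probability $1/3$. For $|D|=1,2,3$, the probability that $|B\cap D|=1$ is $13/18$, $8/18$ and $3/18$, respectively. In each case it equals $1-f|D|$.

Let deaf sensors transmit when they belong to $B$. When $K=\{G\}$, the connected sensors know $D$. Let them stay silent if $D\ne\emptyset$, and let only the leader transmit if $D=\emptyset$. Then $g(\mu,z)=\theta$ in every scenario with $K=\{G\}$. This proves the first claim.

Now suppose that some $\mu$ has $g(\mu,z)\ge\theta$ in all scenarios. For a table, let $B$ be the set of sensors that transmit when deaf. Let $B'$ be the set that transmit when connected and holding the pair $(\mathbb G,\mathcal N)$.

In the scenario $(G,\mathbb G,\mathcal N)$ with deaf set $D$, we have $F=\emptyset$, and the transmitters are $(B\cap D)\cup(B'\setminus D)$. The case $D=\emptyset$ forces $|B'|=1$ almost surely.

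Write $B'=\{o\}$. The deaf set $\{o\}$ leaves exactly one transmitter if and only if $o\in B$. For $j\ne o$, the deaf set $\{j\}$ does so if and only if $j\notin B$. Thus at most $4-|B|$ of the three singletons leave exactly one transmitter. Summing over them gives
$$3f+4-\mathbb E|B|\ge3 .$$
Summing (10) over the three singletons gives $3f+\mathbb E|B|\ge3$. Together these imply $f\ge1/3$, which contradicts $f=5/18$. The maximum defining $r^\star$ is attained, so $r^\star<1$. ∎
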